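\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\blunt}{\mathrel{\vdash\!\dashv}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Timed Trek Separation for the Lyapunov Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Graphical models, Lyapunov equation, numerical rank, trek separation}
\subjclass{62R01, 62H22, 15A24, 05C21}

\begin{abstract}
Trek separation determines the generic ranks of covariance submatrices in linear additive noise models, but not for the steady-state covariance matrix $\Sigma$ given by the Lyapunov equation. We show that a timed version of trek separation determines numerical ranks instead. Given a mixed graph with all self-loops and node sets $A$ and $B$, let $r_t$ be the number of pairs of a node and a time needed to block all treks from $A$ to $B$ with fewer than $t$ steps on each side. If the drift and volatility matrices are within distance $\rho<1$ of $-I$ and $I$ in operator norm, at most $r_t$ singular values of $\Sigma_{A,B}$ exceed $\rho^t/(1-\rho)$. Our main result is a converse: for some such matrices, at least $r_t/6$ singular values are at least $(\rho/2)^{Kt}$, where $K$ is an absolute constant. The graph may have cycles and correlated noise. For graphs of bounded degree, a corresponding bound holds for random parameters. If no node of the disjoint sets $A$ and $B$ is an ancestor of another, $1/6$ can be replaced by any $c<1$, with $K$ depending on $c$. For arbitrary disjoint sets this holds with $t^4$ in place of $t$ in the exponent.
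\end{abstract}

\maketitle

\section{Introduction}

A stable $d\times d$ drift matrix $M$ and a positive definite volatility matrix $C$ determine a stationary Gaussian diffusion. Its covariance matrix at any single time is the solution $\Sigma$ of the Lyapunov equation
\begin{equation}\label{eq:lyap}
M\Sigma+\Sigma M^T+C=0.
\end{equation}
Graphical Lyapunov models \cite{VH} restrict the zero patterns of $M$ and $C$ by a mixed graph. Hansen \cite{H} showed that the entries of $\Sigma$ are then explicit sums over the treks of the graph, much as they are in linear additive noise models.

For the latter models, the trek rule leads to the trek separation theorem of Sullivant, Talaska and Draisma \cite{STD}. The generic rank of a submatrix $\Sigma_{A,B}$ is the smallest number of nodes that block all treks from $A$ to $B$. A bottleneck in the graph, even an unobserved one, therefore shows up as a rank constraint. The Lyapunov equation behaves differently. Tetrads need not vanish in the one-factor model \cite[Example 3.2]{H}, and with uncorrelated noise every conditional independence entailed by the graph follows from marginal independences \cite{B}. This leaves the question of what trace a bottleneck does leave in $\Sigma$.

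We answer the question in terms of singular values. A separating node is allowed to block a trek only at a specified time, counted in steps from the end of the trek. The smallest size $r_t(A,B)$ of such a separator up to time $t$ is the value of a maximum flow problem. The main contribution is Theorem \ref{thm:main}. Together with an elementary upper bound it gives
\begin{equation}\label{eq:summary}
\tfrac16\, r_{\lfloor c_1\log(1/\delta)\rfloor}(A,B)\;\le\;\max_{(M,C)}\ \rank_\delta\Sigma_{A,B}\;\le\; r_{\lceil c_2\log(1/\delta)\rceil}(A,B)
\end{equation}
for $0<\delta\le 1/2$. Here $\rank_\delta$ counts the singular values that are at least $\delta$, and the maximum is over the models on the graph with $\|M+I\|\le\rho$ and $\|C-I\|\le\rho$. The constants $c_1,c_2>0$ depend on $\rho<1$ only. In particular, they do not depend on the graph, its size, or the sets $A$ and $B$.

Section \ref{sec:sep} states the results, including sharper versions for disjoint sets and a version for random parameters. Section \ref{sec:proof} proves the lower bounds.

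\subsection{Graphs and the trek rule}
We use the terminology of \cite{H}. A mixed graph $\cG$ on $[d]=\{1,\dots,d\}$ has directed edges $\to$ and blunt edges $\blunt$. \emph{All graphs contain every directed and every blunt self-loop.} A pair $(M,C)$, with $C$ symmetric, is compatible with $\cG$ if $m_{vu}\ne0$ implies $u\to v$ and $c_{uv}\neq0$ implies $u\blunt v$. Put $\Lambda=M+I$, and let $\|\cdot\|$ be the Euclidean operator norm. For $0<\rho<1$ define
\[
\cP_\rho=\{(M,C)\text{ real and compatible with }\cG:\ \|\Lambda\|\le\rho,\ \|C-I\|\le\rho\}.
\]
If $M+M^T$ is negative definite and $C$ is positive definite, then small positive multiples of $M$ and $C$ belong to some $\cP_\rho$. This rescaling multiplies $\Sigma$ by a constant.

A trek from $i$ to $j$ is a walk
\begin{equation}\label{eq:trek}
\tau:\quad i=i_0\leftarrow i_1\leftarrow\cdots\leftarrow i_n\blunt j_m\to\cdots\to j_1\to j_0=j .
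\end{equation}
Its left side is $i_0,\dots,i_n$ and its right side is $j_0,\dots,j_m$. Note that we number the nodes from the ends. Its weight $\omega(\tau)$ is $c_{i_nj_m}$ times the product of $\Lambda_{vu}$ over its directed edges $u\to v$. For $\|\Lambda\|<1$, the trek rule \cite[Proposition 2.3]{H} states that
\begin{equation}\label{eq:rule}
\Sigma=\sum_{n,m\ge0}2^{-n-m-1}\binom{n+m}{n}\Lambda^nC(\Lambda^T)^m ,
\end{equation}
where the $ij$-th entry of $\Lambda^nC(\Lambda^T)^m$ is the total weight of the treks \eqref{eq:trek}. We also use \eqref{eq:rule} to define $\Sigma$ for complex parameters. The coefficients with a given value of $n+m$ sum to $1/2$, so
\begin{equation}\label{eq:norm}
\|\Sigma\|\le\frac{\|C\|}{2(1-\|\Lambda\|)},\qquad\text{and}\qquad \Sigma\succeq\frac{1-\rho}{2(1+\rho)}\,I\ \text{ on }\cP_\rho .
\end{equation}
The second bound follows by evaluating the quadratic form of \eqref{eq:lyap} at an eigenvector of $\Sigma$.

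A \emph{base trek} is a trek without directed self-loops. Call $\mu_v=-m_{vv}=1-\Lambda_{vv}$ the \emph{rate} of the node $v$. For $\Lambda$ near zero,
\begin{equation}\label{eq:base}
\Sigma_{ij}=\sum_{\tau}D(\tau)\,\omega(\tau),\qquad
D(\tau)=\frac1{2\pi \mathrm i}\int_{\mathrm i\mathbb R}\ \prod_{s=0}^n\frac1{\mu_{i_s}+\zeta}\prod_{s=0}^m\frac1{\mu_{j_s}-\zeta}\,\mathrm d\zeta ,
\end{equation}
with the sum over base treks from $i$ to $j$. This is \cite[Theorem 2.5]{H} with the coefficients written as integrals. It follows by expanding the resolvents in $\Sigma=(2\pi \mathrm i)^{-1}\int_{\mathrm i\mathbb R}(\zeta I-M)^{-1}C(-\zeta I-M^T)^{-1}\mathrm d\zeta$ in the off-diagonal entries of $M$.

\subsection{Related work}
Upper bounds on singular values of solutions of \eqref{eq:lyap} are well known when $C$ has low rank \cite{Pe,BT}. The closest result to ours is due to Massei, Palitta and Robol \cite{MPR}. They prove geometric decay of the singular values of off-diagonal blocks when the coefficient matrices are quasiseparable. Their rates, obtained from rational approximation, are better than ours for ill-conditioned $M$. To our knowledge, no matching lower bound for general graphs was known. For time series, trek separation has been applied to the spectral density \cite{R}, which is not available from cross-sectional data.

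Flows in time-expanded networks go back to Ford and Fulkerson \cite{FF}. In control theory they bound the generic rank of output controllability matrices, and the bound need not be attained \cite{MP,Po}. The reason is that all copies of an edge in the expanded network carry the same parameter. The same ties prevent us from applying \cite{STD} to the expanded network, and most of our proof is needed to overcome them.

\section{Timed trek separation}\label{sec:sep}

Fix $A,B\subseteq[d]$, not necessarily disjoint, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\Sigma_{A,B}$, followed by zeros. We think of the left side of \eqref{eq:trek} as being at the node $i_s$ at time $s$, and likewise for the right side. A directed self-loop then amounts to waiting for one unit of time.

\begin{definition}
Let $t\ge1$ be an integer. A trek \eqref{eq:trek} is a \emph{$t$-trek} if $n<t$ and $m<t$. A pair $(S_A,S_B)$ of subsets of $[d]\times\{0,\dots,t-1\}$ is a \emph{timed separator} if every $t$-trek from $A$ to $B$ has $(i_s,s)\in S_A$ or $(j_s,s)\in S_B$ for some $s$. Let $r_t=r_t(A,B)$ be the minimum of $|S_A|+|S_B|$ over timed separators, and let $r_0=0$.
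\end{definition}

The separators of \cite{STD} are pairs of node sets that block the left and right sides regardless of time. One of size $r$ gives $r_t\le rt$. We say that two treks \emph{collide} if their left sides, or their right sides, are at the same node at the same time.

\begin{proposition}\label{prop:upper}
The number $r_t$ is the maximal number of $t$-treks from $A$ to $B$ of which no two collide. For all $(M,C)\in\cP_\rho$,
\[
\sigma_{r_t+1}\le\frac{\rho^t}{1-\rho}.
\]
\end{proposition}

\begin{proof}
Form an acyclic network with vertices $(v,s)^L$ and $(v,s)^R$ for $v\in[d]$ and $0\le s<t$. Each directed edge $u\to v$ gives arcs $(v,s)^L\to(u,s+1)^L$ and $(u,s+1)^R\to(v,s)^R$ of weight $\Lambda_{vu}$. Each ordered pair with $u\blunt v$ gives arcs $(u,n)^L\to(v,m)^R$ of weight $2^{-n-m-1}\binom{n+m}{n}c_{uv}$. The $t$-treks from $a$ to $b$ are the paths from $(a,0)^L$ to $(b,0)^R$, so the first claim is Menger's theorem.

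The total weight of these paths is the $ab$-th entry of \eqref{eq:rule} truncated to $n,m<t$. Splitting each path at its first vertex in a minimum separator writes the truncated $A\times B$ block as a sum of $r_t$ matrices of rank at most one. The omitted terms have $n+m\ge t$, and their sum has norm at most $\|C\|\rho^t/(2(1-\rho))\le\rho^t/(1-\rho)$.
\end{proof}

Thus $r_t$ is computed by one maximum flow in a network with $2dt$ vertices. The converse is our main result. In the next three theorems we assume $r_t\ge1$.

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ such that for every $\cG$, $A$, $B$, $t$ and $\rho$, some $(M,C)\in\cP_\rho$ has
\[
\sigma_{\lceil r_t/6\rceil}\ge(\rho/2)^{Kt}.
\]
\end{theorem}

Proposition \ref{prop:upper} and Theorem \ref{thm:main} give \eqref{eq:summary} directly. By \eqref{eq:norm}, the canonical correlations between the variables in $A$ and those in $B$ agree with the $\sigma_j$ up to factors depending on $\rho$ only, so they obey bounds of the same form.

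For disjoint sets we can recover almost all of the $r_t$ singular values.

\begin{theorem}\label{thm:sharp}
For every $c\in(0,1)$ there is a constant $K_c$ such that the following holds for all $\cG$, $t$, $\rho$ and all disjoint $A$ and $B$.
\begin{enumerate}
\item[(i)] Some $(M,C)\in\cP_\rho$ has $\sigma_{\lceil cr_t\rceil}\ge(\rho/2)^{K_ct^4}$.
\item[(ii)] If no node of $A\cup B$ is an ancestor of another node of $A\cup B$, then some $(M,C)\in\cP_\rho$ has $\sigma_{\lceil cr_t\rceil}\ge(\rho/2)^{K_ct}$.
\end{enumerate}
\end{theorem}

Part (ii) covers measurement models, where the observed variables are childless indicators of an arbitrary latent network.

The rank in \cite{STD} is attained by generic parameters. The next result is a quantitative counterpart.

\begin{theorem}\label{thm:random}
Suppose that each node is incident to at most $\Delta$ edges, and let $0<\eta\le1/(4\Delta)$. Draw $\varepsilon$ uniformly from $[0,\eta]$ and, for each edge $e$, draw $U_e$ uniformly from $[-1,1]$, all independently. Put $c_{vv}=1$, and let the entry of $\Lambda$ or $C$ on every other edge $e$ be $\varepsilon U_e$. There is an absolute constant $K$ such that for all $A$, $B$, $t$ and $0<\gamma<1$,
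\[
\sigma_{\lceil r_t/6\rceil}\ge\eta^{Kt/\gamma}\quad\text{with probability at least }1-\gamma .
\]
\end{theorem}

For comparison, Proposition \ref{prop:upper} gives $\sigma_{r_t+1}\le2(\Delta\eta)^t$ for every draw.

\begin{ex}[Latent models]\label{ex:latent}
In the one-factor model, let $A$ and $B$ be disjoint sets of indicators. The left side of each $t$-trek visits the factor at one of the times $1,\dots,t-1$, and treks can avoid each other by waiting at their ends. Hence $r_t=\min\{|A|,|B|,t-1\}$.

More generally, take a latent graph on $d_0$ nodes and two node sets whose smallest separator in the sense of \cite{STD} has size $r$. Give each node of the first set $n$ new children, which form $A$. Give each node of the second set $n$ further children, which form $B$. Then
\[
r\min\{n,t-d_0\}\le r_t\le rt .
\]
For the lower bound, take $r$ latent treks that are disjoint on each side. Use each of them repeatedly, with new children at the ends and waiting times $0,1,2,\dots$ there. When $d_0\ll\log(1/\delta)\ll n$, the maximal numerical rank is thus of order $r\log(1/\delta)$. The number that is a rank in the additive noise model has become a rate of growth.
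\end{ex}

\begin{ex}[Paths and grids]
For the path $1\to\cdots\to2n$ of \cite[Example 3.1]{H}, with $A=\{1,\dots,n\}$ and $B$ its complement, $r_t=\min\{n,t-1\}$. Indeed, the right side of every $t$-trek visits the node $n$ at a time in $\{1,\dots,t-1\}$, and directed paths of a common length into distinct nodes of $B$ do not collide.

For a $2n\times n$ grid with edges in both directions between neighbours, split into two $n\times n$ halves, the same arguments give $n\min\{n,t-1\}\le r_t\le2n(t-1)$. Theorem \ref{thm:random} applies here with $\Delta=10$.
\end{ex}

\begin{ex}[Cancellation]
Take the edges $u_k\to v$, $v\to a_k$ and $u_k\to b_k$ for $k=1,2$. There are two treks from $\{a_1,a_2\}$ to $\{b_1,b_2\}$ that do not collide and have seven directed edges in total, one of them a self-loop. Nevertheless, $\det\Sigma_{A,B}$ has no term of degree seven in $\Lambda$. It is a monomial with six directed edges times a function of the rates. This function vanishes when $\mu_{a_1}=\mu_{a_2}$, and also when $(\mu_{u_1},\mu_{b_1})=(\mu_{u_2},\mu_{b_2})$, so it has no constant or linear term at $\Lambda=0$. Thus systems of treks without collisions can cancel each other.
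\end{ex}

\section{Proofs of the lower bounds}\label{sec:proof}

We first reduce the theorems to finding a large minor that contains a monomial of low degree. To find one, we select a family of treks by linear programming and split it into disjoint systems, called waves. Giving each wave its own pole prevents cancellation between waves. A decoupling inequality handles treks that pass through the endpoints of other treks. For linear programming duality, integrality of flows and K\"onig's edge colouring theorem we refer to \cite{S}.

\subsection{From monomials to singular values}
Regard the entries of $\Lambda$ and $C$ on the edges of $\cG$ as variables, and the minors of $\Sigma$ as power series. A \emph{grading} gives degree $0$ to each $c_{vv}$, degree $1$ to each $\Lambda_{vv}$, and a degree $w_e\in\{1,2,\dots,\infty\}$ to each other edge $e$. The \emph{order} of a series, denoted $\ord$, is the least degree of its monomials.

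The grading is \emph{admissible} if, for each node $v$, the numbers $2^{-w_e}$ sum to at most $1$ over each of three sets of non-loop edges: those directed into $v$, those directed out of $v$, and the blunt edges at $v$.

\begin{proposition}\label{prop:key}
Let $A$ and $B$ be disjoint, $r_t\ge1$, and $\theta\in\{\frac12,\frac13,\dots\}$. There is a constant $K_\theta$ depending only on $\theta$, and an admissible grading, such that $\Sigma_{A,B}$ has
\begin{enumerate}
\item[(a)] a minor of some size $k\ge(1-\theta)^2r_t/4$ and order at most $K_\theta kt$;
\item[(b)] a minor of some size $k\ge(1-\theta)r_t$ and order at most $K_\theta kt^4$;
\item[(c)] a minor of some size $k\ge(1-\theta)r_t$ and order at most $K_\theta kt$, provided that no node of $A\cup B$ is an ancestor of another.
\end{enumerate}
\end{proposition}

Given a grading, draw independent $U_e$ uniformly from $[-1,1]$. Let $\Lambda(\varepsilon)$ and $C(\varepsilon)$ have $c_{vv}=1$ and the entry $\varepsilon^{w_e}U_e$ on each other edge, with $w_e=1$ for directed self-loops and $\varepsilon^\infty=0$.

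\begin{lemma}\label{lem:analytic}
Let $0<\eta\le1/2$, and suppose that $\|\Lambda(\varepsilon)\|\le1/2$ and $\|C(\varepsilon)-I\|\le1/2$ for all $U$ and all complex $|\varepsilon|\le2\eta$. Suppose that a $k\times k$ minor of $\Sigma_{A,B}$ has order at most $kT$, where $T\ge1$. If $\varepsilon$ is uniform on $[0,\eta]$ and independent of $U$, then for $0<\theta<1$,
\[
\E\log\big(\sigma_{\lceil(1-\theta)k\rceil}/2\big)\ge-K_0\,\theta^{-1}T\log(1/\eta),
\]
where $K_0$ is an absolute constant.
\end{lemma}

\begin{proof}
We use two elementary facts. First, a nonzero integer polynomial $g$ of total degree at most $W$ has
\begin{equation}\label{eq:int}
\E\log|g(U)|\ge-W .
\end{equation}
Indeed, $\E\log|U_e-\zeta|\ge\E\log|U_e|=-1$ for all $\zeta\in\mathbb C$. Factor $g$ in one variable and apply induction to its leading coefficient.

Second, if $\varphi$ is holomorphic on the disc $|z|<2$ and $|\varphi|\le1$, then
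\begin{equation}\label{eq:harnack}
\int_0^1\log|\varphi(s)|\,\mathrm ds\ge K_1\log|\varphi(0)|
\end{equation}
for an absolute constant $K_1$. To see this, write $-\log|\varphi|$ as a nonnegative harmonic function plus the Green functions of the zeros of $\varphi$. Harnack's inequality bounds the integral of the harmonic function, and of each Green function with pole in $|z|\ge3/2$, by five times its value at $0$. The remaining Green functions have uniformly bounded integrals and are at least $\log(4/3)$ at $0$.

Setting $c_{vv}=1$ merges no monomials of the minor. In a system of treks, each visit to $v$ begins with a blunt edge or an edge into $v$. It ends with an edge out of $v$ or at an endpoint. So the exponent of $c_{vv}$ is determined by the other exponents and by the rows and columns of the minor.

The minor therefore equals $F(\varepsilon)=\varepsilon^Wg(U)+O(\varepsilon^{W+1})$, where $W\le kT$ and $g$ is a nonzero polynomial of total degree at most $W$. By \eqref{eq:rule}, $2^{k+W}g$ has integer coefficients. By \eqref{eq:norm}, $\|\Sigma\|\le2$ for $|\varepsilon|\le2\eta$. Hence $\varphi(z)=2^{-k}z^{-W}F(\eta z)$ is bounded by $1$ on $|z|\le2$, and $\varphi(0)=2^{-k}\eta^Wg(U)$. Now \eqref{eq:int} and \eqref{eq:harnack} give
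\begin{align*}
\E\log|2^{-k}F(\varepsilon)|&\ge-W-K_1\big((2k+W)\log2+W\log(1/\eta)+W\big)\\
&\ge-K_0kT\log(1/\eta).
\end{align*}
Finally, for $j=\lceil(1-\theta)k\rceil$ we have $|2^{-k}F|\le\prod_{i\le k}(\sigma_i/2)\le(\sigma_j/2)^{\theta k}$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main}, \ref{thm:sharp} and \ref{thm:random}]
Suppose that $|A\cap B|\ge r_t/6$. Then \eqref{eq:norm} gives $\sigma_{\lceil r_t/6\rceil}\ge1/6$ throughout $\cP_{1/2}$. This set contains $(-I,I)$ and every draw in Theorem \ref{thm:random}, which settles Theorems \ref{thm:main} and \ref{thm:random} in this case. Otherwise replace $B$ by $B\setminus A$. This does not increase any singular value, and it retains at least five sixths of $r_t$. Use Proposition \ref{prop:key}(a) with $\theta=1/15$, and note that $\frac56\cdot\frac14\cdot(\frac{14}{15})^3>\frac16$.

For an admissible grading and $|\varepsilon|\le1/2$, all absolute row and column sums of $\Lambda(\varepsilon)$ and $C(\varepsilon)-I$ are at most $3|\varepsilon|$, because $|\varepsilon|^w\le2|\varepsilon|2^{-w}$. So Lemma \ref{lem:analytic} applies with $\eta=\rho/12\ge(\rho/2)^4$, and all draws belong to $\cP_\rho$. Some draw does at least as well as the expectation, which proves Theorem \ref{thm:main}. Theorem \ref{thm:sharp} follows in the same way from (b) and (c), with $\theta$ chosen so that $(1-\theta)^2\ge c$.

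For Theorem \ref{thm:random}, change the grading to $w_e=1$ for all $e$, which cannot increase the order. Apply Lemma \ref{lem:analytic}, and then Markov's inequality to $\log(2/\sigma_{\lceil r_t/6\rceil})\ge0$.
\end{proof}

The rest of the section proves Proposition \ref{prop:key}. The sets $A$ and $B$ are disjoint, and
\[
q=2t+1,\qquad H=2t/\theta .
\]
Thus $H$ is an integer with $H\ge\max\{q,4\}$.

\subsection{Tight treks}
As in \cite{STD}, we view treks as walks in a doubled network $\cN$, with vertices $v^L$ and $v^R$ for $v\in[d]$. A non-loop edge $u\to v$ gives the arcs $v^L\to u^L$ and $u^R\to v^R$. A blunt edge $u\blunt v$ gives the arcs $u^L\to v^R$ and $v^L\to u^R$, which coincide if $u=v$. Base treks from $a$ to $b$ are the walks from $a^L$ to $b^R$.

Let $|\tau|$ be the number of non-loop edges of $\tau$. Consider masses $y_\tau\ge0$ on the base treks from $A$ to $B$ that repeat no node on either side. Maximize $\sum_\tau(H-|\tau|)y_\tau$ under two constraints:
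\begin{itemize}
\item the treks with a given endpoint have total mass at most $1$;
\item for each node $u$, the total mass is at most $2t$ when each trek is counted once for each of its edges directed out of $u$.
\end{itemize}
Take $r_t$ treks as in Proposition \ref{prop:upper}, erase all directed loops and cycles, and give each mass $1$. This is feasible, and these treks have $|\tau|\le2t$. Hence an optimal $y$ satisfies
\begin{equation}\label{eq:mass}
\sum_\tau y_\tau\ge(H-2t)r_t/H=(1-\theta)r_t .
\end{equation}

Let $\pi_v\ge0$ and $\nu_u\ge0$ be optimal dual variables for the two kinds of constraints. Give the \emph{length} $1+\nu_u$ to a non-loop edge $u\to v$, length $1$ to a non-loop blunt edge, and length $0$ to all loops. With $\ell(\tau)$ the total length, duality gives
\begin{equation}\label{eq:dual}
\pi_a+\ell(\tau)+\pi_b\ge H
\end{equation}
for treks from $a\in A$ to $b\in B$, with equality if $y_\tau>0$. Erasing a cycle shortens a trek, so \eqref{eq:dual} holds for all base treks.

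Call a base trek \emph{tight} if equality holds in \eqref{eq:dual}. A tight trek repeats no node on either side and has $|\tau|\le H$. Let $\cN_0$ consist of the vertices and arcs that lie on tight treks. For any vertex $x$ of $\cN$, put
\[
p(x)=\min_{a\in A}\big(\pi_a+\operatorname{dist}(a^L,x)\big),
\]
where the distance is measured in $\cN$ using the lengths above.

\begin{lemma}\label{lem:tight}\leavevmode
\begin{enumerate}
\item[(a)] The network $\cN_0$ is acyclic. On it, $0\le p\le H$, and $p$ increases along each arc by the length of the arc. If $a\in A$ and $b\in B$ are endpoints of tight treks, then the tight treks from $a$ to $b$ are exactly the paths from $a^L$ to $b^R$ in $\cN_0$.
\item[(b)] We have $p(v^R)\le p(v^L)$ for all $v$. At most one of the two arcs of a non-loop blunt edge belongs to $\cN_0$.
\item[(c)] Let $\tau$ be a tight trek from $a$ to $b$. If $\tau$ visits $v\ne a$, then $p(v^L)>p(a^L)$. If it visits $v\ne b$, then $p(v^R)<p(b^R)$. It has $a$ on its right side only if it begins with $a\blunt a$, and $b$ on its left side only if it ends with $b\blunt b$.
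\end{enumerate}
\end{lemma}

\begin{proof}
If $x$ lies on a tight trek from $a$ to $b$, then $p(x)$ is $\pi_a$ plus the length of the trek up to $x$. Otherwise we could replace this initial part and violate \eqref{eq:dual}. In particular, $p(a^L)=\pi_a$ and $p(b^R)=H-\pi_b$. The only arcs of length zero are of the form $v^L\to v^R$, and no arc leads back to a left vertex. This proves (a).

The arc $v^L\to v^R$ gives the inequality in (b). If both $u^L\to v^R$ and $v^L\to u^R$ were in $\cN_0$, then $p(u^R)+p(v^R)=p(u^L)+p(v^L)+2$, which contradicts it.

For (c), suppose that $\tau$ visits $v$ at the vertex $x\in\{v^L,v^R\}$. Then $p(v^R)\le p(x)\le p(v^L)$. Moreover, $p(x)>p(a^L)$ if $v\neq a$, and $p(x)<p(b^R)$ if $v\ne b$. If $a^R$ is on $\tau$, then the part from $a^L$ to $a^R$ has length zero by (b), so it is the loop. The same argument applies to $b^L$.
\end{proof}

\subsection{Waves}
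A \emph{wave} is a set of tight treks that are vertex-disjoint as paths in $\cN_0$. The degree of a trek is the degree of its weight.

\begin{lemma}\label{lem:waves}
There are an admissible grading and $k\ge(1-\theta)r_t$ tight treks with distinct endpoints, such that the treks have total degree at most $7kH$ and can be partitioned into $q$ waves, some of which may be empty.
\end{lemma}

\begin{proof}
The masses $y_\tau$ define a flow in $\cN_0$ between the endpoints of tight treks. Its supplies and demands are at most $1$, and at most $q$ units pass through each vertex. By \eqref{eq:mass} and integrality, there is an integer flow with these properties and of value $k\ge(1-\theta)r_t$. Fix its $k$ sources and $k$ sinks, and let $f$ be an extreme point of the polytope of all such flows between them. Then $f$ is integral and is a sum of $k$ tight treks, each with at most $H+2$ vertices.

Let $f$ use $n_f$ vertices and $e_f$ arcs, and let $s_f$ vertices carry exactly $q$ units. Then $qs_f\le k(H+2)$. An extreme point is determined by its active constraints, so $e_f\le n_f+s_f$. Let $d^+(x)$ and $d^-(x)$ count the arcs used by $f$ out of and into $x$. Each is nonzero at all but at most $k$ of the $n_f$ vertices, so
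\[
\sum_x\max\{d^\pm(x)-1,0\}\le e_f-(n_f-k)\le s_f+k .
\]
Give a used arc $x\to x'$ the value $w=d^+(x)+d^-(x')-1$. Then
\[
\sum_{\text{arcs}}fw\le k(H+1)+2q(s_f+k)\le k(3H+2q+5)\le7kH .
\]
For a non-loop edge $e$ of $\cG$, let $w_e$ be the least value of its used arcs, or $\infty$ if neither arc is used. The sum of $2^{-w}$ over the used arcs out of $x$ is at most $d^+(x)2^{-d^+(x)}\le1/2$, and likewise for the arcs into $x$. Each sum in the definition of admissibility is bounded by two such sums. So the grading is admissible.

To split $f$, form a bipartite multigraph with vertices $x_{\rm in}$ and $x_{\rm out}$. Join $x_{\rm out}$ to $x'_{\rm in}$ by $f(x,x')$ edges. Add a pendant edge at $x_{\rm in}$ for each source $x$, and at $x_{\rm out}$ for each sink $x$. Then add edges $x_{\rm in}x_{\rm out}$ until both vertices have degree $q$. By K\"onig's theorem there is a proper edge colouring with $q$ colours, and each colour occurs exactly once at every $x_{\rm in}$ and $x_{\rm out}$. Since $\cN_0$ is acyclic, the arcs of each colour form vertex-disjoint paths from sources to sinks. These are the waves.
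\end{proof}

Fix this grading and these treks, and let $\hat A\subseteq A$ and $\hat B\subseteq B$ be their endpoints. From now on the variables of infinite degree are set to zero. Define the $k\times k$ matrix
\[
X_{ab}=\sum_{\tau\text{ tight, from }a\text{ to }b}D(\tau)\,\omega(\tau),\qquad a\in\hat A,\ b\in\hat B .
\]
By \eqref{eq:base} and \eqref{eq:dual}, $X_{ab}$ is the part of $\Sigma_{ab}$ whose monomials have the least possible length $H-\pi_a-\pi_b$. Each minor of $X$ is therefore the part of the corresponding minor of $\Sigma$ of least possible length. \emph{It suffices to prove Proposition \ref{prop:key} for the minors of $X$.}

Within a single wave there is no harmful cancellation.

\begin{lemma}\label{lem:one}
Let a wave of total degree $W$ join $A'\subseteq\hat A$ to $B'\subseteq\hat B$. Attach a nonzero number $\xi_x$ to each vertex $x$, and for $a\in A'$ and $b\in B'$ put
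\[
F_{ab}=\sum_{\tau\text{ tight, from }a\text{ to }b}\omega(\tau)\prod_{x\in\tau\setminus\{a^L,b^R\}}\xi_x .
\]
Then $\ord\det F\le W$.
\end{lemma}

\begin{proof}
Up to nonzero row and column factors, $F=\mathbf L\Gamma\mathbf R^T$. Here $\mathbf L$ and $\mathbf R$ are the weighted path matrices of the left and right halves of $\cN_0$. The entry $\Gamma_{uv}$ is $c_{uv}$ if $u^L\to v^R$ belongs to $\cN_0$, and zero otherwise. By Lemma \ref{lem:tight}(b), no variable occurs twice in $\Gamma$.

By the Cauchy--Binet formula, the coefficient in $\det\mathbf L\Gamma\mathbf R^T$ of the product of the blunt variables of the wave is thus $\pm\det\mathbf L_{A',S}\det\mathbf R_{B',S'}$. Here $S$ and $S'$ are the left and right ends of these blunt edges. By the Lindstr\"om--Gessel--Viennot lemma \cite{L,GV}, each factor is a signed sum over vertex-disjoint path systems, and different systems have different monomials. So the factors contain the monomials of the left and the right sides of the wave. Orders add under multiplication, and the claim follows.
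\end{proof}

\subsection{Separating waves by poles}\label{sec:poles}
We will substitute integer multiples of a single variable $z$, of degree one, for the variables $\Lambda_{vv}$. This cannot decrease any order. The rates then have the form $1+hz$, with $h\ge0$. We need two properties of the coefficients $D(\tau)$ of tight treks.

\smallskip
(D1) \emph{$D(\tau)$ is a sum of products of $n+m+1$ factors $(\mu_{i_r}+\mu_{j_s})^{-1}$. Within each product the pairs $(r,s)$ are distinct, and one of them is $(0,0)$.}

Indeed, by \eqref{eq:base}, $(\mu_{i_0}+\mu_{j_0})D(\tau)$ is the sum of the two integrals obtained by deleting $i_0$ or $j_0$. An integral with an empty side is zero, except that the sum is $1$ when $n=m=0$. Induction gives the claim.

\smallskip
Fix an integer $N\ge1$ and put $z_0=-2/N$. Call a left node $u$ and a right node $v$ of $\tau$ a \emph{resonant pair} if $\mu_u+\mu_v$ vanishes at $z_0$, that is, if $\mu_u+\mu_v=2+Nz$.

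\smallskip
(D2) \emph{If no two resonant pairs share their left node or their right node, then the value of $(2+Nz)D(\tau)$ at $z_0$ is}
\[
\sum_{(u,v)\text{ resonant}}\ \ \prod_{u'\ne u\text{ left}}\frac1{\mu_{u'}+\mu_v}\ \prod_{v'\ne v\text{ right}}\frac1{\mu_{v'}-\mu_v}.
\]

To see this, close the contour in \eqref{eq:base} around the right rates and continue analytically in $z$. For a resonant pair $(u,v)$, the rate $\mu_v$ differs from the other right rates. Its residue gives the displayed term divided by $2+Nz$. The remaining right rates can be enclosed by a contour that meets and encloses no other pole when $z=z_0$. Their contribution is therefore regular at $z_0$.

\smallskip
We use these properties through the following observation. After the substitution, the determinants below are polynomials in the non-loop edge variables and the $c_{vv}$, with coefficients that are rational in $z$ and bounded at infinity. Suppose that $Q(z)$ is a common denominator with $Q(0)\neq0$. Then a nonzero coefficient has a numerator of degree at most $\deg Q$, so it vanishes at $z=0$ to order at most $\deg Q$. Consequently,
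\begin{equation}\label{eq:count}
\begin{gathered}
\text{if a monomial of degree at most $7kH$ has a nonzero coefficient,}\\
\text{then the determinant has order at most $7kH+\deg Q$.}
\end{gathered}
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:key}(b)]
Subdivide the waves according to the values $\lfloor p(a^L)\rfloor$ and $\lfloor p(b^R)\rfloor$ at the ends of their treks. This gives nonempty waves $h=1,\dots,q'$, with $q'\le q(H+1)^2$ and with endpoint sets $A_h$ and $B_h$. Put $N=2q'+1$. Give the rate $1+hz$ to the nodes of $A_h$, the rate $\beta_h=1+(N-h)z$ to the nodes of $B_h$, and the rate $1$ to all other nodes. By (D1), $\det X$ has the common denominator
\[
Q=\prod_{j=1}^{2N}(2+jz)^{k(H+1)} .
\]

A resonant pair consists of a node $a'\in A_h$ and a node $b'\in B_h$ for the same $h$. As $A$ and $B$ are disjoint, the treks in wave $h$ have length at least $1$, so $p(a'^L)<p(b'^R)$. If $b'$ were on the left and $a'$ on the right of a tight trek, then
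\[
p(b'^R)\le p(b'^L)\le p(a'^R)\le p(a'^L),
\]
which is impossible. Moreover, $p$ increases by at least $1$ in each step along a side. So a left side meets $A_h$ at most once, and a right side meets $B_h$ at most once. Thus (D2) applies.

Cut each tight trek at the two nodes of a resonant pair. This gives
\[
(2+Nz)X\big|_{z=z_0}=P\operatorname{diag}(F_1,\dots,F_{q'})\,\tilde P^T .
\]
Here $F_h$ is the matrix of Lemma \ref{lem:one} for wave $h$, with $\xi_{u^L}=(\mu_u+\beta_h)^{-1}$ and $\xi_{v^R}=(\mu_v-\beta_h)^{-1}$ evaluated at $z_0$. These numbers are undefined for $u\in A_h$ and $v\in B_h$, but such vertices occur in $F_h$ only as endpoints, and we put $\xi=1$ there.

For $a'\in A_h$, the entry $P_{aa'}$ is the corresponding weighted sum over the paths from $a^L$ to $a'^L$, with no factor $\xi$ at $a'^L$. Likewise $\tilde P_{bb'}$ sums over the paths from $b'^R$ to $b^R$. Since $\cN_0$ is acyclic, $P$ and $\tilde P$ are triangular with unit diagonal for suitable orderings.

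Hence $(2+Nz)^k\det X$ equals $\prod_h\det F_h$ at $z_0$. By Lemmas \ref{lem:waves} and \ref{lem:one}, this product contains a monomial of degree at most $7kH$. Now \eqref{eq:count} gives $\ord\det X\le7kH+2kN(H+1)\le K_\theta kt^4$.
\end{proof}

\subsection{Decoupling}
The preceding proof is expensive because the rate of an endpoint also affects the treks that pass through it. We now separate these two roles.

For $v\in\hat A\cup\hat B$, let $\chi_v=(\Lambda_{vv},c_{vv})$, and let $\chi'_v=(\Lambda'_{vv},c'_{vv})$ be new variables of the same degrees. Obtain $X'$ from $X$ by replacing $\chi_a$ with $\chi'_a$ in row $a$, and in that row only, for each $a\in\hat A$. Obtain $X''$ from $X'$ by replacing $\chi_b$ with $\chi'_b$ in column $b$ only, for each $b\in\hat B$.

\begin{lemma}\label{lem:free}
We have $\ord\det X''\le11kH$.
\end{lemma}

\begin{proof}
Let $A_h$ and $B_h$, for $h=1,\dots,q$, be the endpoint sets of the waves in Lemma \ref{lem:waves}. Put
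\[
N=2q+1,\qquad \alpha_h=1+hz,\qquad \beta_h=1+(N-h)z .
\]
Set all unprimed $\Lambda_{vv}$ to zero. Choose the primed ones so that, in the entry $X''_{ab}$ with $a\in A_h$ and $b\in B_{h'}$, the node $a$ has rate $\alpha_h$ and the node $b$ has rate $\beta_{h'}$. All other nodes have rate $1$ in this entry. Also set $c'_{vv}=\kappa_vc_{vv}$, with constants $\kappa_v$ chosen below. These substitutions cannot decrease the order.

By Lemma \ref{lem:tight}(c), a tight trek from $a$ to $b$ cannot have both $a$ on its right and $b$ on its left. So each product in (D1) contains the reciprocal of $\alpha_h+\beta_{h'}$ exactly once, and those of $2\alpha_h$ and $2\beta_{h'}$ at most once. It contains at most $H$ further factors, each the reciprocal of $2$, $1+\alpha_h$ or $1+\beta_{h'}$. All denominators are cleared if we multiply the rows in $A_h$ and the columns in $B_{h'}$ by
\[
\alpha_h(1+\alpha_h)^H\prod_{j=1}^q(\alpha_h+\beta_j)\qquad\text{and}\qquad\beta_{h'}(1+\beta_{h'})^H ,
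\]
respectively. Thus $\det X''$ has a common denominator $Q$ with $Q(0)\ne0$ and $\deg Q=k(2H+q+2)$.

As $N$ is odd and larger than $q$, the only possible resonant pair is $(a,b)$, and it is resonant exactly when $h=h'$. At $z_0$ we have $\beta_h=-\alpha_h\in(-1,0)$. In (D2), each left node after $a$ contributes $(1+\beta_h)^{-1}$, and each right node before $b$ contributes $(1-\beta_h)^{-1}$, with two exceptions.

If the trek begins with $a\blunt a$, then $a^R$ contributes $(\alpha_h-\beta_h)^{-1}$. If it ends with $b\blunt b$, then $b^L$ contributes $(2\beta_h)^{-1}$. These are precisely the treks whose weights contain $c'_{aa}$ and $c'_{bb}$. So both exceptions disappear when we take the values at $z_0$ of
\[
\kappa_a=\frac{\alpha_h-\beta_h}{1-\beta_h}\quad(a\in A_h),\qquad\kappa_b=\frac{2\beta_h}{1+\beta_h}\quad(b\in B_h).
\]
Then $(2+Nz)X''$ is block diagonal at $z_0$, and its blocks have the form in Lemma \ref{lem:one}. Its determinant contains a monomial of degree at most $7kH$. By \eqref{eq:count}, $\ord\det X''\le7kH+k(2H+q+2)\le11kH$.
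\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}(c)]
Every node on a trek is an ancestor of one of its endpoints. Under the hypothesis, a trek from $a$ to $b$ therefore visits no other node of $A\cup B$. So $X''$ is just $X$ with some variables renamed, and Lemma \ref{lem:free} gives the claim.
\end{proof}

In general we compare $X''$ with $X$ by a rank inequality. It is an algebraic analogue of the decoupling inequalities for tangent sequences of random variables \cite{dG}.

Let $\mathbb F$ be the field of rational functions over $\mathbb Q$ in all primed and unprimed variables. Multiply each variable of degree $w$ by $\varepsilon^w$, so that $X$, $X'$ and $X''$ become matrices over $\mathbb F[[\varepsilon]]$. Orders are then orders of vanishing in $\varepsilon$. Fix an integer $T\ge1$. For a $k\times k$ matrix $Y$ over this ring, let $\Phi(Y)$ be the dimension over $\mathbb F$ of the submodule of $(\mathbb F[[\varepsilon]]/\varepsilon^T)^k$ generated by its rows.

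Let the Smith normal form of $Y$ have exponents $e_1\le\dots\le e_k\le\infty$. Then $e_1+\dots+e_j$ is the least order of a $j\times j$ minor, and
\begin{equation}\label{eq:smith}
\Phi(Y)=\Phi(Y^T)=\sum_{j=1}^k\max\{T-e_j,0\}.
\end{equation}

\begin{lemma}\label{lem:decouple}
We have $\Phi(X'')\le2\Phi(X')\le4\Phi(X)$.
\end{lemma}

\begin{proof}
List $\hat A$ in order of decreasing $p(a^L)$. By Lemma \ref{lem:tight}(c), no row of $X$ before row $a$ involves $\chi_a$. Let $V_a$ and $V'_a$ be the modules generated by row $a$ of $X$ and of $X'$, and let $V_{<a}$ be the sum of the earlier modules for $X$.

The automorphism of $\mathbb F$ that exchanges $\chi_a$ and $\chi'_a$ maps $V_{<a}$ to itself and $V_a$ to $V'_a$. Hence $\dim(V_{<a}+V'_a)=\dim(V_{<a}+V_a)$. Adding the modules $V_a'$ one at a time to $\sum_aV_a$, we get
\begin{align*}
\Phi(X')&\le\Phi(X)+\sum_a\big(\dim(V_{<a}+V'_a)-\dim V_{<a}\big)\\
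&=\Phi(X)+\sum_a\big(\dim(V_{<a}+V_a)-\dim V_{<a}\big)=2\Phi(X).
\end{align*}
Next list $\hat B$ in order of increasing $p(b^R)$. By Lemma \ref{lem:tight}(c), no column of $X'$ before column $b$ involves $\chi_b$. The same argument, applied to the transposes, gives $\Phi(X'')\le2\Phi(X')$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}(a)]
Take $T=11H/\theta=22t/\theta^2$. By Lemma \ref{lem:free} and \eqref{eq:smith},
\[
\Phi(X'')\ge kT-11kH=(1-\theta)kT .
\]
Let $k'$ be the number of Smith exponents of $X$ that are smaller than $T$. Then $k'T\ge\Phi(X)\ge(1-\theta)kT/4$ by Lemma \ref{lem:decouple}. So $k'\ge(1-\theta)^2r_t/4$, and $X$ has a $k'\times k'$ minor of order less than $k'T$.
\end{proof}

\section{Concluding remarks}

A bottleneck in a Lyapunov model limits the number of canonical correlations per unit of logarithmic precision, and timed separation measures this limit for every graph. One consequence concerns static approximations. For the parameters in Theorem \ref{thm:main}, consider any linear additive noise model, with or without latent variables, that approximates $\Sigma_{A,B}$ with error less than $(\rho/2)^{Kt}$ in operator norm. Its cross-covariance has rank at least $r_t/6$, so every trek separator of $A$ and $B$ in its graph has at least that size.

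The freedom to vary the rates is essential. If all rates equal $1$ in the one-factor model of Example \ref{ex:latent}, then $\Sigma_{A,B}$ has rank at most one, however large $r_t$ is. The upper bound uses $\|M+I\|<1$, and we make no uniform claim for stable drift matrices that cannot be rescaled to this form.

We have not optimized the constant $K$. It is open whether the fraction $1/6$ can be replaced by any $c<1$ for all $A$ and $B$ while the exponent remains linear in $t$. Theorem \ref{thm:sharp}(ii) shows that this is possible for measurement models.

\begin{thebibliography}{99}

\bibitem{BT} B. Beckermann and A. Townsend, \emph{On the singular values of matrices with displacement structure}, SIAM J. Matrix Anal. Appl. 38 (2017), 1227--1248.

\bibitem{B} T. Boege, M. Drton, B. Hollering, S. Lumpp, P. Misra and D. Schkoda, \emph{Conditional independence in stationary diffusions}, Stochastic Process. Appl. 184 (2025). arXiv:2408.00583.

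\bibitem{dG} V. H. de la Pe\~na and E. Gin\'e, \emph{Decoupling: From Dependence to Independence}, Springer, 1999.

\bibitem{FF} L. R. Ford and D. R. Fulkerson, \emph{Constructing maximal dynamic flows from static flows}, Oper. Res. 6 (1958), 419--433.

\bibitem{GV} I. Gessel and G. Viennot, \emph{Binomial determinants, paths, and hook length formulae}, Adv. Math. 58 (1985), 300--321.

\bibitem{H} N. R. Hansen, \emph{A trek rule for the Lyapunov equation}, arXiv:2407.21223, 2024.

\bibitem{L} B. Lindstr\"om, \emph{On the vector representations of induced matroids}, Bull. London Math. Soc. 5 (1973), 85--90.

\bibitem{MPR} S. Massei, D. Palitta and L. Robol, \emph{Solving rank-structured Sylvester and Lyapunov equations}, SIAM J. Matrix Anal. Appl. 39 (2018), 1564--1590.

\bibitem{MP} K. Murota and S. Poljak, \emph{Note on a graph-theoretic criterion for structural output controllability}, IEEE Trans. Automat. Control 35 (1990), 939--942.

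\bibitem{Pe} T. Penzl, \emph{Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case}, Systems Control Lett. 40 (2000), 139--144.

\bibitem{Po} S. Poljak, \emph{On the gap between the structural controllability of time-varying and time-invariant systems}, IEEE Trans. Automat. Control 37 (1992), 1961--1965.

\bibitem{R} N.-D. Reiter, J. Wahl, A. Gerhardus and J. Runge, \emph{Causal inference on process graphs, part II: causal structure and effect identification}, arXiv:2406.17422, 2024.

\bibitem{S} A. Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}, Springer, 2003.

\bibitem{STD} S. Sullivant, K. Talaska and J. Draisma, \emph{Trek separation for Gaussian graphical models}, Ann. Statist. 38 (2010), 1665--1685.

\bibitem{VH} G. Varando and N. R. Hansen, \emph{Graphical continuous Lyapunov models}, Proceedings of the 36th Conference on Uncertainty in Artificial Intelligence, 2020. arXiv:2005.10483.

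\end{thebibliography}

\end{document}
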